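# The price of emergent equivariance: lower bounds for ensembles trained with data augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nordenfors and Flinth showed that an infinite ensemble trained with data augmentation is equivariant if its architecture is compatible with the group. They also showed that fully connected outer layers make any architecture compatible with every compact group, and that $O(\log|G|)$ or $O(\dim G)$ members give approximate equivariance. We prove lower bounds for every training algorithm with the same guarantee, whatever its architecture, optimizer or initialization. In regression with noise variance $\sigma^2$, a consistent ensemble of $M$ members that each see $T$ examples has squared equivariance error at least $(1-o(1))\sigma^2d/(MT)$. Here $d$ counts the rotations of the target that break its symmetry. The constant is optimal, and $d$ can be $n^2/4$ for a two-element group acting on $n$ pixels. The factors $\log|G|$ and $\dim G$ are also necessary. Finally, even an approximate version of the guarantee forces $\Omega(n^2)$ examples, or superpolynomial time under a lattice assumption, on otherwise easy tasks.

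## 1 Introduction

Suppose that we want to estimate the roughness of a surface from a photograph. The answer should not change when the photograph is turned or mirrored. We therefore train several networks on randomly transformed images and average their predictions. Nordenfors and Flinth [1] proved that the average of infinitely many such networks is exactly invariant, provided that the space $\mathcal L$ of admissible weights and the initialization are invariant under the group $G$.

Two further results of [1] make this guarantee look inexpensive. First, a fully connected input layer makes $\mathcal L$ invariant under all orthogonal transformations, so the architecture need not be adapted to the group. The authors caution that this may hurt performance, since it discards the spatial structure of the image. Second, about $V\log|G|/\varepsilon^2$ members give invariance up to a small error $\varepsilon$ at a given input. Here $V$ is the variance of one member, which they leave unestimated.

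Could a better construction learn every symmetry from augmentation and still exploit spatial structure? And could much smaller ensembles suffice? We give negative answers to both questions, and trace them to a common cause.

### 1.1 Literature review

Emergent equivariance was discovered by Gerken and Kessel [2] at infinite width, and was extended to finite width and general architectures in [1]. Later work treats Bayesian networks [3] and weight averaging [4]. The bounds on ensemble size in [1, 2] are upper bounds.

The closest results on equivariance error concern particular procedures. Elesedy and Zaidi [5] compute the non-invariant part of the linear least squares estimator. Klintebäck, Ortner and Silberman [6] prove square-root decay of this part for polynomial least squares with random augmentation. Tahmasebi and Weber [7, 8] show that, for some groups, symmetrizing a black-box model by averaging takes $\Omega(\log|G|)$ group elements. None of these gives a lower bound for independently trained nonlinear networks.

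Another line of work bounds the sample complexity of *equivariant algorithms*. It includes Ng [9], the $\Omega(n^2)$ bounds of Li, Zhang and Arora [10], and the separations in [11, 12]. Abbe and Boix-Adserà [13] prove computational analogues. These works assume that transforming any dataset transforms the law of the output. We assume only a consequence of this, namely that the mean output is symmetric when the data are.

Our tools are classical. Sections 3 and 4 use the Cramér–Rao argument along a group orbit, in the spirit of Bogoliubov's inequality in statistical mechanics [14]. Section 5 uses the second moment method, and the link between periodic neurons and lattice problems found in [15, 16].

### 1.2 Contribution

The main observation is that an ensemble which is invariant for every representation near a given one must follow small changes of the representation. Its members then act as unbiased estimators of that representation. Their estimation noise lies in their non-invariant parts.

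**The equivariance error.** Theorem 4.1 bounds this error from below at almost every input, in or out of distribution. It covers any width, depth and step size. It yields the optimal constant $\sigma^2d$ for every polynomial target (Theorem 4.2). Thus invariance of $\mathcal L$ under $G$ makes the infinite ensemble equivariant, while invariance under a larger continuous group can make finite ensembles less so.

**Finite ensembles.** With a fully connected input layer, the logarithm of the packing number of the orbit enters the ensemble size wherever the ensemble has a non-radial gradient (Theorem 4.7). The bound $V\log|G|/\varepsilon^2$ is attained, up to a constant, for every finite group of order at least $18$.

**Spatial structure.** No replacement for the fully connected layer avoids its quadratic cost. This holds for smooth convolutional targets (Theorem 4.5). For a noise-free task, it holds even if the ensembles are invariant only on average and up to a constant error (Theorem 5.2). This gives the quadratic separation of [10] under a much weaker hypothesis.

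**Limitations.** We treat invariant scalar predictions, a special case of the setting of [1]. Section 4 needs finite Fisher information, which fresh noisy examples or input noise provide. It does not cover many noise-free passes over a small dataset. All our bounds concern algorithms that handle a continuous family of representations, and they say nothing about an architecture tailored to a single one.

**Paper outline.** Section 2 defines the setting, and Section 3 proves the identity behind the main theorem. Section 4 derives the bounds for exactly invariant infinite ensembles, and Section 5 treats approximately invariant ones. Two auxiliary proofs are in the appendices.

## 2 Preliminaries

Let $X=\mathbb R^n$, and let $G\subseteq\Gamma\subseteq \mathrm O(n)$ be compact groups that act trivially on labels. Integrals over $G$ use the normalized Haar measure. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the $L^2$-norm under the standard Gaussian measure. The *non-invariant part* of $h:X\to\mathbb R$ is
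$$h^\perp=h-\int_G h\circ g\,\mathrm dg,\qquad\text{and}\qquad \|h^\perp\|^2=\frac12\int_G\|h\circ g-h\|^2\,\mathrm dg. \tag{1}$$

### 2.1 Training algorithms

**Definition 1** (Training algorithm). A *training algorithm* maps $T$ examples $z_t=(x_t,y_t)$ and an independent random seed, measurably, to a function $\Phi:X\to\mathbb R$. It is *trained on* $\mu$ if the examples are drawn independently from $\mu$.

For SGD, $T$ is the number of steps times the batch size. Random augmentation of a finite dataset $D$ by a compact group $H$ means training on $\mu_{D,H}$, the law of $(hx,y)$ for uniform $(x,y)\in D$ and Haar distributed $h\in H$. The algorithm sees the group only through its examples.

The following assumption is in force until Section 5. Boundedness and Lipschitz continuity are also used in [1, Section 4.3].

**Assumption 1.** The output $\Phi$ is always continuous with $|\Phi|\le B$, for some constant $B$. Its mean is locally Lipschitz on the task under consideration.

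### 2.2 Ensembles

The *ensemble* trained on $\mu$ is $\overline\Phi=\overline\Phi_\mu=\mathbb E\Phi$. The *finite ensemble* $\widehat\Phi_M$ is the average of $M$ independent copies of $\Phi$. Its *equivariance error* is
$$\mathcal E_M=\mathbb E\|\widehat\Phi_M^\perp\|^2 .$$

**Definition 2** (Learning a group). An algorithm *learns* $H$ if $\overline\Phi_{\mu_{D,H}}$ is $H$-invariant for every finite dataset $D$. It is *$\Gamma$-agnostic* if it learns $\gamma G\gamma^{-1}$ for every $\gamma\in\Gamma$.

**Example 2.1** (Invariant architecture spaces). Suppose that a network satisfies the hypotheses of [1] for the group $\Gamma$. Transforming the initial weights and all examples by $\gamma\in\Gamma$ then turns the output $\Phi$ of SGD into $\Phi\circ\gamma^{-1}$. Hence SGD learns every closed subgroup of $\Gamma$, also when its final output is clipped. If the first layer is fully connected, with i.i.d. centered Gaussian initial weights, we may take $\Gamma=\mathrm O(n)$. This covers MLPs and the construction of [1, Proposition 3.1].

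An agnostic algorithm need not be equivariant. For instance, it may use half of its examples in an arbitrary way to choose which MLP to train on the other half.

**Lemma 2.1** (From datasets to distributions). *If an algorithm learns $H$, then $\overline\Phi_\mu$ is $H$-invariant for every $H$-invariant distribution $\mu$.*

*Proof.* Let $D$ consist of $N$ independent samples of $\mu$. With probability at least $1-T^2/N$, the $T$ indices drawn from $D$ are distinct. Conditionally on this, the augmented examples are independent with law $\mu$. The mean over $D$ of the invariant functions $\overline\Phi_{\mu_{D,H}}$ is therefore uniformly within $2BT^2/N$ of $\overline\Phi_\mu$. Let $N\to\infty$. ∎

**Remark 1.** The same coupling applies to all $MT$ draws of a finite ensemble. Each lower bound on an expected error in Section 4 therefore also holds, with an arbitrarily small loss, for some finite dataset under random augmentation.

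## 3 The symmetry-breaking directions

Let $\mathfrak g$ be the Lie algebra of $\Gamma$, with inner product $\langle\xi,\eta\rangle=\frac12\operatorname{tr}(\xi^\top\eta)$. Put $u\wedge x=ux^\top-xu^\top$. The derivative of a function along $\xi\in\mathfrak g$ is
$$\partial_\xi h(x)=\nabla h(x)\cdot\xi x=\langle\xi,\nabla h(x)\wedge x\rangle .$$
If $h$ is $G$-invariant, then $\nabla h(gx)=g\nabla h(x)$, and so
$$(\partial_\xi h)(gx)=\partial_{g^{-1}\xi g}h(x). \tag{2}$$

**Definition 3** (Symmetry-breaking directions). We let $\mathfrak m=\{\xi\in\mathfrak g:\int_Gg^{-1}\xi g\,\mathrm dg=0\}$.

This is the orthogonal complement of the elements that commute with $G$. Its dimension is that of the manifold of representations that are $\Gamma$-conjugate to the given one.

**Assumption 2.** The distribution $\mu$ is $G$-invariant. It has a positive density $p(x,y)$, continuously differentiable in $x$, with respect to Lebesgue measure times a measure on the labels. The scores $S_\xi=\partial_\xi\log p$ lie in $L^2(\mu)$.

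We write $I(\xi)=\mathbb ES_\xi^2$ for the Fisher information, and let $\lambda>0$ be any constant with $I(\xi)\le\lambda|\xi|^2$ on $\mathfrak g$.

**Example 3.1** (Running example: regression). Let $x$ be standard Gaussian and $y=f(x)+\sigma\omega$, where $\sigma>0$ and $\omega$ is independent standard Gaussian noise. Let $f$ be $G$-invariant and $C^1$, with polynomially bounded gradient. Then $S_\xi=\omega\,\partial_\xi f(x)/\sigma$ and $I(\xi)=\|\partial_\xi f\|^2/\sigma^2$.

**Example 3.2** (A finite dataset with input noise). For any $D$, draw $(v,y)$ from $\mu_{D,G}$ and let $x=v+\tau\omega$, with $\omega$ standard Gaussian in $X$. Then $S_\xi=\mathbb E[v\cdot\xi\omega\mid x,y]/\tau$. By Jensen's inequality, we may take $\lambda=2\|\mathbb E vv^\top\|_{\rm op}/\tau^2$. This example allows any number of epochs.

### 3.1 The response identity

Let $Z_\xi=\sum_{t=1}^TS_\xi(z_t)$. The next lemma is the only place where agnosticism is used for groups other than $G$. It needs only conjugates arbitrarily close to $G$.

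**Lemma 3.1** (The ensemble follows the representation). *Let a $\Gamma$-agnostic algorithm be trained on a distribution satisfying Assumption 2, and let $\xi\in\mathfrak g$. Then $\mathbb EZ_\xi^2=T\,I(\xi)$. If $\overline\Phi$ is differentiable at $x$, then*
$$R_\xi(x):=\mathbb E[\Phi(x)Z_\xi]-\partial_\xi\overline\Phi(x)$$
*satisfies $R_\xi(gx)=R_\xi(x)$ for all $g\in G$.*

*Proof.* Put $\gamma_\theta=e^{\theta\xi}$, and let $\mu_\theta$ be the law of $(\gamma_\theta x,y)$ under $\mu$. Its density is
$$p_\theta(x,y)=p(\gamma_{-\theta}x,y)=p(x,y)-\int_0^\theta(S_\xi p)(\gamma_{-r}x,y)\,\mathrm dr .$$
The function $S_\xi p$ is integrable, and rotations act continuously on $L^1$. Hence $p_\theta=p\,(1-\theta S_\xi)+o(\theta)$ in $L^1$. Integrating gives $\mathbb ES_\xi=0$, and thus the first claim. Taking products gives $p_\theta^{\otimes T}=p^{\otimes T}(1-\theta Z_\xi)+o(\theta)$ in $L^1$. Since $\Phi$ is bounded and continuous,
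$$
\begin{aligned}
\overline\Phi_{\mu_\theta}(\gamma_\theta x)&=\overline\Phi(\gamma_\theta x)-\theta\,\mathbb E[\Phi(\gamma_\theta x)Z_\xi]+o(\theta)\\
&=\overline\Phi(x)-\theta R_\xi(x)+o(\theta).
\end{aligned}
$$
The distribution $\mu_\theta$ is invariant under $\gamma_\theta G\gamma_\theta^{-1}$. By Lemma 2.1, the left side is unchanged when $x$ is replaced by $gx$. In particular $\overline\Phi$ is $G$-invariant, so it is differentiable at $gx$, and the expansion holds there too. Comparing the coefficients of $\theta$ finishes the proof. ∎

## 4 The equivariance error of augmented training

We can now prove the main result. Note that $\overline\Phi$ is differentiable almost everywhere, by Rademacher's theorem.

**Theorem 4.1** (Main theorem: A Cramér–Rao bound for emergent equivariance). *Let a $\Gamma$-agnostic algorithm be trained on a distribution satisfying Assumption 2. Let $\xi_1,\dots,\xi_k\in\mathfrak m$ satisfy $I(\sum_jc_j\xi_j)\le\sum_jc_j^2$ for all $c\in\mathbb R^k$. Then, wherever $\overline\Phi$ is differentiable,*
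$$\mathbb E\,\widehat\Phi_M^\perp(x)^2\ \ge\ \frac1{MT}\sum_{j=1}^k\big(\partial_{\xi_j}\overline\Phi(x)\big)^2 .$$

*Proof.* For $\xi\in\mathfrak m$, equation (2) shows that $\partial_\xi\overline\Phi$ has mean zero over the orbit of $x$. Lemma 3.1 says that $R_\xi^\perp(x)=0$. Together, these give
$$\mathbb E[\Phi^\perp(x)Z_\xi]=\partial_\xi\overline\Phi(x),\qquad\xi\in\mathfrak m. \tag{3}$$
Take $c_j=\partial_{\xi_j}\overline\Phi(x)$ and $\xi=\sum_jc_j\xi_j$. The right side of (3) is then $|c|^2$. Cauchy–Schwarz gives $|c|^4\le\mathbb E[\Phi^\perp(x)^2]\,T|c|^2$, which is the claim for $M=1$. Since $\mathbb E\Phi^\perp(x)=\overline\Phi^\perp(x)=0$, averaging $M$ independent copies divides the second moment by $M$. ∎

For the networks of Example 2.1, the law of $\Phi$ is $G$-invariant, so $\operatorname{Var}\Phi(x)\ge\mathbb E\Phi^\perp(x)^2$. The theorem thus bounds the variance $V$ of [1] from below.

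By (3), $\partial_\xi\overline\Phi$ is bounded for $\xi\in\mathfrak m$. Since $\overline\Phi$ is locally Lipschitz and rotations preserve the Gaussian measure on each centered ball, we may integrate by parts:
$$\langle\partial_\xi\overline\Phi,h\rangle=-\langle\overline\Phi,\partial_\xi h\rangle\qquad\text{for all }\xi\in\mathfrak m\text{ and all polynomials }h. \tag{4}$$

### 4.1 The optimal constant

In the regression setting, call a sequence of algorithms, indexed by $T$, *consistent* if $\|\overline\Phi-f\|\to0$. The bound $B$ may depend on $T$.

**Theorem 4.2** (The exact price of agnosticism). *In Example 3.1, let $f$ be a $G$-invariant polynomial and let $d=\dim\{\partial_\xi f:\xi\in\mathfrak m\}$. Every consistent sequence of $\Gamma$-agnostic algorithms satisfies*
$$\liminf_{T\to\infty}\ MT\,\mathcal E_M\ \ge\ \sigma^2d .$$
*Some such sequence satisfies $MT\,\mathcal E_M\to\sigma^2d$.*

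*Proof.* Choose $\xi_1,\dots,\xi_d\in\mathfrak m$ so that the polynomials $q_j=\partial_{\xi_j}f/\sigma$ are orthonormal. Then $I(\sum_jc_j\xi_j)=|c|^2$. Integrating Theorem 4.1 over $x$ gives $MT\mathcal E_M\ge\sum_j\|\partial_{\xi_j}\overline\Phi\|^2$. By (4) and consistency,
$$\|\partial_{\xi_j}\overline\Phi\|\ge\langle\partial_{\xi_j}\overline\Phi,q_j\rangle=-\langle\overline\Phi,\partial_{\xi_j}q_j\rangle\longrightarrow-\langle f,\partial_{\xi_j}q_j\rangle=\sigma .$$
This proves the lower bound. Appendix A constructs a sequence that attains it. ∎

**Example 4.1** (Images). Let $\Gamma=\mathrm O(n)$, and let $f$ have a finite stabilizer in $\mathrm O(n)$, as $\sum_ix_i^4$ does. Then $d=\dim\mathfrak m$, and the character formula for skew matrices gives
$$d=\frac{n(n-1)}2-\frac12\int_G\big((\operatorname{tr}g)^2-\operatorname{tr}(g^2)\big)\,\mathrm dg .$$
For the left–right flip of an image of even width, $d=n^2/4$. For quarter turns of a $28\times28$ image, $d=230\,300$. A small group can therefore be expensive to learn.

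### 4.2 Tasks with spatial structure

We next derive a bound that holds at every $T$. Let $\Gamma=\mathrm O(n)$, and let $h^\circ$ denote $h$ minus its average over each sphere centered at the origin. We need two standard estimates.

**Lemma 4.3** (Smooth targets carry little information). *If $f$ is $C^2$, $\mathbb E\nabla f=0$ and $\|\nabla^2f\|_{\rm op}\le\beta$ everywhere, then $\|\partial_\xi f\|^2\le4\beta^2|\xi|^2$.*

*Proof.* The field $v=\xi^\top\nabla f$ has mean zero. Its Jacobian $\nabla v=\xi^\top\nabla^2f$ is traceless and satisfies $\|\nabla v\|_F^2\le2\beta^2|\xi|^2$. Thus $\partial_\xi f=v\cdot x-\operatorname{div}v$. Gaussian integration by parts and the Gaussian Poincaré inequality give
$$\|\partial_\xi f\|^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big)\le2\,\mathbb E\|\nabla v\|_F^2. \qquad ∎$$

**Lemma 4.4** (Spectral gap). *Let $X=X_+\oplus X_-$ be an orthogonal decomposition with dimensions $n_\pm\ge1$, and put $r=\min(n_+,n_-)$. Let $\xi_{ij}=e_i\wedge e'_j$, for orthonormal bases $(e_i)$ of $X_+$ and $(e_j')$ of $X_-$. Then $\sum_{i,j}\|\partial_{\xi_{ij}}h\|^2\ge r\|h^\circ\|^2$ for every polynomial $h$.*

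*Proof.* We have $-\sum_{i,j}\partial_{\xi_{ij}}^2=\Lambda-\Lambda_+-\Lambda_-$, where the three terms are the nonnegative spherical Laplacians of $X$, $X_+$ and $X_-$. These operators commute. On spherical harmonics of degree $k\ge1$, $\Lambda$ equals $k(k+n-2)$. The joint eigenvalues of $\Lambda_\pm$ on that space are $k_\pm(k_\pm+n_\pm-2)$ with $k_++k_-\le k$, so their sum is at most $k(k+n-r-2)$. Every eigenvalue of the difference is therefore at least $kr\ge r$. Apply this on each sphere and integrate over the radius. ∎

**Theorem 4.5** (A bound at every training time). *Suppose that $G$ contains an involution $s$ whose two eigenspaces both have dimension at least $r\geq 1$. Under Assumption 2, every $\mathrm O(n)$-agnostic algorithm satisfies*
$$\mathcal E_M\ \ge\ \frac{r\,\|\overline\Phi^\circ\|^2}{\lambda MT}.$$
*For regression with a target as in Lemma 4.3, we may take $\lambda=4\beta^2/\sigma^2$.*

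*Proof.* Form the $\xi_{ij}$ from the eigenspaces of $s$. They are orthonormal, and they lie in $\mathfrak m$ because $s\xi_{ij}s=-\xi_{ij}$. Theorem 4.1, applied to $\xi_{ij}/\sqrt\lambda$, gives $\lambda MT\mathcal E_M\ge\sum_{i,j}\|\partial_{\xi_{ij}}\overline\Phi\|^2$.

Let $\Pi_k$ be the orthogonal projection onto the polynomials of degree at most $k$. By (4), $\Pi_k\partial_{\xi_{ij}}\overline\Phi=\partial_{\xi_{ij}}\Pi_k\overline\Phi$. Lemma 4.4 then shows that the sum is at least $r\|(\Pi_k\overline\Phi)^\circ\|^2$. Let $k\to\infty$. The last claim follows from Example 3.1 and Lemma 4.3. ∎

**Example 4.2** (Convolutional targets). Consider periodic square images with $n$ pixels and even side length at least $4$. Let $G=C_4$ rotate them about their center. The half turn fixes no pixel, so $r=n/2$. Suppose that $f$ is an invariant target, obtained by summing a fixed even function with bounded Hessian over all $3\times3$ patches and dividing by $\sqrt n$. Then $\beta=O(n^{-1/2})$, and the lower bound has order $\sigma^2n^2\|\overline\Phi^\circ\|^2/(MT)$.

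A concrete measure of roughness is
$$f(x)=(2n)^{-1/2}\sum_{i\sim j}x_ix_j,$$
where the sum runs over the $2n$ pairs of neighboring pixels. Here $\|f\|=1$, $f^\circ=f$ and $\beta^2=8/n$. If $\langle\overline\Phi,f\rangle<\frac12$, then $\|\overline\Phi-f\|>\frac12$. Otherwise $\|\overline\Phi^\circ\|\ge\frac12$, and Theorem 4.5 applies. Since $f^\perp=0$, every $\mathrm O(n)$-agnostic algorithm satisfies
$$\mathbb E\|\widehat\Phi_M-f\|^2\ \ge\ \min\Big(\frac14,\ \frac{\sigma^2n^2}{256\,MT}\Big).$$
In contrast, networks with one $3\times3$ convolution, squaring activation and average pooling span a space of bounded dimension that contains $f$. Estimating the coefficients in this space gives error $O((1+\sigma^2)/T)$, uniformly in $n$.

### 4.3 Finite ensembles

The bounds on ensemble size in [1] control the largest deviation along an orbit. To match them, we use the following form of Sudakov's minoration, proved in Appendix B. From here on, $c>0$ denotes a universal constant.

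**Lemma 4.6** (Oscillation of a sample mean). *Let $W$ be a random vector in $[-B,B]^K$, $K\ge2$, whose coordinates have equal means. Suppose that $\mathbb E(W_i-W_j)^2\ge a^2>0$ for $i\ne j$. The average $\widehat W$ of $M$ independent copies satisfies*
$$\mathbb E\max_{i,j}(\widehat W_i-\widehat W_j)\ge c\min\Big(a\sqrt{\tfrac{\log K}M},\ \tfrac{a^2}B\Big).$$

**Theorem 4.7** (The entropy of the orbit is necessary). *Let an $\mathrm O(n)$-agnostic algorithm be trained on a distribution satisfying Assumption 2. Let $\overline\Phi$ be differentiable at $x\ne0$, and suppose that the component $u$ of $\nabla\overline\Phi(x)$ orthogonal to $x$ is nonzero. Suppose that the orbit $Gx$ contains $K\ge8\pi/\eta$ points at mutual distance at least $\eta|x|$. Then, for all $M$,*
$$\mathbb E\sup_{g\in G}|\widehat\Phi_M(gx)-\widehat\Phi_M(x)|\ \ge\ c\min\bigg(a\sqrt{\frac{\log(\eta K/4\pi)}M},\ \frac{a^2}B\bigg),\qquad a=\frac{\eta\,|u|\,|x|}{8\sqrt{\lambda T}}.$$

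*Proof.* Put $b_g=gu\wedge gx$, so that $\partial_\xi\overline\Phi(gx)=\langle\xi,b_g\rangle$. Lemma 3.1 gives
$$\mathbb E[(\Phi(gx)-\Phi(hx))Z_\xi]=\langle\xi,b_g-b_h\rangle .$$
Choosing $\xi=b_g-b_h$ and applying Cauchy–Schwarz, we get
$$\mathbb E(\Phi(gx)-\Phi(hx))^2\ge\frac{|b_g-b_h|^2}{\lambda T}. \tag{5}$$

It remains to find many well separated $b_g$. For this step, rescale $u$ and $x$ to unit length. The matrix $b_h$ maps $hu$ to $-hx$, while the range of $b_g$ is the plane spanned by $gu$ and $gx$. Skew matrices satisfy $\|\xi\|_{\rm op}\le|\xi|$. So if $|b_g-b_h|<\eta/8$, then $hx$ is within $\eta/8$ of that plane, and hence within $\eta/4$ of its unit circle.

A unit circle contains at most $4\pi/\eta$ points at mutual distance at least $\eta/2$. For fixed $g$, at most $4\pi/\eta$ of our $K$ group elements $h$ therefore satisfy $|b_g-b_h|<\eta/8$. A greedy choice leaves at least $\eta K/4\pi$ elements whose $b_g$ are $\eta/8$-separated. After undoing the rescaling, (5) is at least $a^2$ for each pair of them. The values $\Phi(gx)$ have equal means, so Lemma 4.6 applies. Finally, the oscillation over the orbit is at most twice the supremum in the theorem. ∎

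The next example, and Section 5, use concentration on the rotation group [17, Section 4.4]. If $N\ge3$ and $F:\mathrm{SO}(N)\to\mathbb R$ is $L$-Lipschitz for the geodesic distance of the Frobenius norm, then under Haar measure
$$\mathbb Ee^{t(F-\mathbb EF)}\le e^{2L^2t^2/(N-2)}\qquad\text{for all }t\in\mathbb R. \tag{6}$$

**Example 4.3** (Matching the upper bounds). Let $G$ be any finite group with $|G|\ge18$. Let it act on $X=\mathbb R\oplus\mathbb R^G$, trivially on the first summand and regularly on the second. Take the first coordinate as the target $f$, so that $\lambda=\sigma^{-2}$. Take a standard basis vector of $\mathbb R^G$ as $x$, so that $K=|G|$ and $\eta=\sqrt2$.

Train a linear function $h_T$ by the SGD of Appendix A, and output $\Phi=\tanh\circ\, h_T$. By (8) below, $\nabla\overline\Phi(x)\to\nabla f$ and $V=\operatorname{Var}\Phi(x)\le(1+o(1))\sigma^2/T$. Thus $a^2\ge V/33$ for large $T$. An expected deviation of at most $\varepsilon\le cV$ then requires
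$$M\ge c\,V\log|G|/\varepsilon^2 .$$
This matches the upper bound obtained by integrating the tail estimate of [1].

For a Lie group, let $\mathrm{SO}(k)$ act on $\mathbb R\oplus\mathbb R^{k\times k}$ by left multiplication, and take $x=(0,\mathrm{id}/\sqrt k)$. By (6), the event $|gx-x|<1$, that is $\operatorname{tr}g>k/2$, has probability at most $e^{-k(k-2)/32}$. A maximal $1$-separated subset of the orbit therefore has at least $e^{k(k-2)/32}$ points. For large $k$, the same argument gives $M\ge c\,V\dim G/\varepsilon^2$. This matches [1] up to the logarithm that multiplies $\dim G$ in their covering number bound.

## 5 Approximate equivariance

Lemma 3.1 differentiates an exact symmetry, and it needs noise. One might hope to escape the quadratic cost by settling for approximate invariance, or by using clean labels. We rule this out with a different argument, which plants a hidden symmetry in the data.

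Let $X=\mathbb R^m\times\mathbb R^m$, and let the labels be $\pm1$. Outputs are now arbitrary measurable functions with values in $[-1,1]$. For $U\in\mathrm O(m)$, define the involution
$$s_U(x,x')=(Ux',U^\top x).$$
Each $s_U$ is conjugate to the left–right flip of an image with $n=2m$ pixels and even width.

**Definition 4** (Approximate agnosticism). An algorithm is *$\delta$-agnostic* if, for every $U$ and every finite dataset augmented by $\{\mathrm{id},s_U\}$, the Gaussian mean of $|\overline\Phi\circ s_U-\overline\Phi|$ is at most $\delta$.

By the proof of Lemma 2.1 and Jensen's inequality, the same bound then holds for every $s_U$-invariant training distribution.

Fix $f:\mathbb R^m\to[-1,1]$ with Gaussian mean zero. The *task $f$* is the distribution $\mu$ in which $(x,x')$ is standard Gaussian and $\mathbb E[y\mid x,x']=f(x)$. We measure success by the correlation
$$\alpha=\mathbb E_\mu\big[y\,\overline\Phi_\mu(x,x')\big].$$
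The ensemble has squared loss at least $1-2\alpha$, and a $\pm1$-valued member errs with probability $(1-\alpha)/2$.

Let $Q_0$ be the law of a standard Gaussian $x'\in\mathbb R^m$ together with an independent fair sign $y$. Let $Q_U$ have density $1+yf(Ux')$ with respect to $Q_0$.

**Lemma 5.1** (Learning a known target detects a hidden one). *For a $\delta$-agnostic algorithm, there is a randomized statistic $W\in[-2,2]$ of $T+1$ independent pairs $(x_t',y_t)$, computed with one training run, such that $\mathbb EW=\alpha$ under $Q_0$ and $\mathbb EW\le\delta$ under every $Q_U$.*

*Proof.* For $t\le T$, draw $x_t$ with density $1+y_tf(x)$ relative to the Gaussian measure. Train $\Phi$ on the examples $((x_t,x_t'),y_t)$. Draw a fresh Gaussian $x$, and put
$$W=\Phi(x,x'_{T+1})\,\big(f(x)-y_{T+1}\big).$$
Under $Q_0$, the examples have law $\mu$ and $y_{T+1}$ is an independent sign. Hence $\mathbb EW=\alpha$.

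Under $Q_U$, the examples have a law $\mu_U$ with density $(1+yf(x))(1+yf(Ux'))$ relative to Gaussian inputs and fair labels. This density is $s_U$-invariant. With Gaussian $(x,x')$, the change of variables $s_U$ gives
$$\mathbb EW=\mathbb E\big[\overline\Phi_{\mu_U}\cdot(f(x)-f(Ux'))\big]=\mathbb E\big[(\overline\Phi_{\mu_U}-\overline\Phi_{\mu_U}\circ s_U)\cdot f(x)\big]\le\delta. \qquad ∎$$

For $a,b\in\mathbb R^k$, let $\psi(a,b)=\operatorname{sign}(|a|^2-|b|^2)$, the target used in [10]. We take a product of two copies.

**Theorem 5.2** (Quadratically many examples are necessary). *Let $k\ge2$, $m=4k$ and $n=8k$, and let $f(a,b,a',b')=\psi(a,b)\psi(a',b')$. On this noise-free task, every $\delta$-agnostic algorithm satisfies*
$$\alpha\le\delta+\frac{1024\,(T+1)}{n^2}.$$

*Proof.* For $O\in\mathrm{SO}(2k)$, let $\kappa(O)=\mathbb E[\psi(z)\psi(Oz)]$, with $z=(a,b)$ Gaussian. Its Haar mean is zero, because $\psi$ has mean zero on each sphere.

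We first show that $\kappa$ is $\sqrt{2/k}$-Lipschitz. The variable $q(z)=|a|^2/|z|^2$ has the $\mathrm{Beta}(k/2,k/2)$ law, whose density is at most $\sqrt k$. If the skew matrix $\xi$ has upper right block $\xi_{12}$, then $\partial_\xi q=2\,a\cdot\xi_{12}b/|z|^2$. Given $|a|$ and $|b|$, the second moment of $a\cdot\xi_{12}b$ is $\|\xi_{12}\|_F^2|a|^2|b|^2/k^2$. Hence $\mathbb E[|\partial_\xi q|\mid q]\le\|\xi_{12}\|_F/k$. For smooth increasing $\chi:[0,1]\to[-1,1]$, rotation invariance of the Gaussian measure now gives
$$\mathbb E\big|\chi(q(e^\xi z))-\chi(q(z))\big|\le\mathbb E\big[\chi'(q)|\partial_\xi q|\big]\le\frac{2\|\xi_{12}\|_F}{\sqrt k}\le\sqrt{\frac2k}\,\|\xi\|_F .$$
Letting $\chi$ tend to $\operatorname{sign}(\cdot-\frac12)$, we get $|\kappa(e^\xi O)-\kappa(O)|\le\sqrt{2/k}\,\|\xi\|_F$, as claimed. By (6), $\mathbb Ee^{t\kappa}\le e^{vt^2/2}$ with $v=8/k^2$.

Now let $U=\operatorname{diag}(U_1,U_2)$, with independent Haar distributed blocks in $\mathrm{SO}(2k)$. Put $N=T+1$, and let $L$ be the density of the mixture $\mathbb E_UQ_U^{\otimes N}$ with respect to $Q_0^{\otimes N}$. For an independent copy $U'$ of $U$,
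$$\mathbb E_{Q_0}\big[(1+yf(Ux'))(1+yf(U'x'))\big]=1+\kappa_1\kappa_2,\qquad\kappa_i=\kappa(U_i'U_i^\top).$$
The $\kappa_i$ are independent. We may assume $vN\le\frac12$, since the theorem is otherwise trivial. With an independent standard Gaussian $\omega$,
$$
\begin{aligned}
\mathbb E_{Q_0}L^2=\mathbb E(1+\kappa_1\kappa_2)^N&\le\mathbb Ee^{N\kappa_1\kappa_2}\le\mathbb Ee^{vN^2\kappa_2^2/2}=\mathbb Ee^{\sqrt vN\omega\kappa_2}\\
&\le\mathbb Ee^{v^2N^2\omega^2/2}=(1-v^2N^2)^{-1/2}\le1+v^2N^2 .
\end{aligned}
$$
Lemma 5.1 gives $\alpha-\delta\le2\,\mathbb E_{Q_0}|L-1|\le2vN=1024N/n^2$. ∎

**Remark 2.** The order $n^2$ is optimal. Products of two quadratic threshold functions form an $\mathrm O(n)$-invariant class of VC dimension $O(n^2)$. Empirical risk minimization over this class, in a Haar random basis, is $0$-agnostic and succeeds with $O(n^2)$ examples. A network that first pools the squared pixels over the eight blocks needs only $O(1)$ examples, since $f$ is a quadratic threshold function of the pooled values.

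Lemma 5.1 also preserves running time. In the continuous LWE problem, we receive pairs $(x',z)\in\mathbb R^m\times\mathbb R/\mathbb Z$ with $x'$ standard Gaussian. We must decide whether $z$ is uniform and independent of $x'$, or
$$z=\tfrac{\gamma_0}{\sqrt{2\pi}}\,w\cdot x'+e\pmod 1,\qquad e\sim\mathcal N\big(0,\tfrac{\beta_0^2}{2\pi}\big),$$
for a hidden unit vector $w$. Suppose that $\gamma_0\ge2\sqrt m$, $\beta_0\in(0,1)$ and $\gamma_0/\beta_0$ is polynomially bounded. Bruna, Regev, Song and Tang [15] prove that an efficient solution then gives an efficient quantum algorithm that approximates worst-case lattice problems within polynomial factors.

**Corollary 5.3** (A function of one known pixel becomes hard). *Assume that no such quantum algorithm exists. Then no $\delta$-agnostic algorithm with polynomial training and evaluation time achieves $\alpha\ge\delta+1/\mathrm{poly}(m)$, for all large $m$, on the task $f(x)=\frac12\sin(6\sqrt m\,x_1)$.*

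*Proof.* Take $\gamma_0=3\sqrt{2m/\pi}$ and $\beta_0^2=(\ln2)/\pi$. As in [16], we pass $z$ through a periodic function: draw $y=\pm1$ with mean $\sin(2\pi z)$. In the uniform case, $(x',y)$ has law $Q_0$. In the other case $\mathbb E[y\mid x']=\frac12\sin(6\sqrt m\,w\cdot x')$, so the law is $Q_U$ for any $U$ with first row $w^\top$. The statistic $W$ can be computed efficiently, with the $x_t$ drawn by rejection sampling. Averaging polynomially many independent copies of $W$ separates the two cases. ∎

The fixed predictor $\operatorname{sign}f$ has $\alpha\to1/\pi$ without any training. Both Theorem 5.2 and Corollary 5.3 hold even if the algorithm is designed with full knowledge of $f$.

### Conclusion

An algorithm whose ensembles learn a continuous family of representations pays for estimating the representation, and this cost appears as equivariance error in its finite ensembles. We determined the cost exactly for polynomial regression, and showed that the factors $\log|G|$ and $\dim G$ of [1] cannot be removed. We also showed that the quadratic cost of a fully connected input layer is shared by every construction with the same guarantee, even an approximate one.

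## Appendix A. An algorithm that attains the optimal constant

Let $\mathcal V$ be a finite-dimensional $\mathrm O(n)$-invariant space of polynomials that contains $f$. Define $\varphi(x)\in\mathcal V$ by $\langle h,\varphi(x)\rangle=h(x)$ for all $h\in\mathcal V$, so that $\mathbb E[\varphi\otimes\varphi]=\mathrm{id}$. Run SGD on the squared loss with step size $1/t$:
$$h_0=0,\qquad h_t=h_{t-1}+\tfrac1t\big(y_t-h_{t-1}(x_t)\big)\varphi(x_t).$$
The errors $e_t=h_t-f$ satisfy
$$Te_T=\sum_{t=1}^T\zeta_t,\qquad\zeta_t=e_{t-1}-e_{t-1}(x_t)\varphi(x_t)+\sigma\omega_t\varphi(x_t), \tag{7}$$
and the $\zeta_t$ are martingale differences. Below, $C$ denotes constants independent of $T$.

Put $a_t=(\mathbb E\|e_t\|^4)^{1/2}$, which is finite. Burkholder's inequality gives $T^2a_T\le C\sum_{t\le T}(1+a_{t-1})$, so $a_T\le\frac CT(1+\max_{t<T}a_t)$. The sequence is therefore bounded, and then $a_T=O(1/T)$. For an orthogonal projection $P$ on $\mathcal V$, we have $\mathbb E\|P\zeta_t\|^2=\sigma^2\operatorname{rank}P+O(a_{t-1})$. By (7),
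$$\mathbb E\|e_T\|^4=O(T^{-2}),\qquad T\,\mathbb E\|Pe_T\|^2\to\sigma^2\operatorname{rank}P. \tag{8}$$

The orbit $\{f\circ\gamma:\gamma\in\Gamma\}$ is a compact submanifold of $\mathcal V$, with tangent space $\mathcal T=\{\partial_\xi f:\xi\in\mathfrak g\}$ at $f$. Let $\pi(h)$ be the nearest point of the orbit if it is unique, and $h$ otherwise. The map $\pi$ commutes with $\Gamma$ and satisfies $\|\pi(h)-f\|\le2\|h-f\|$. It is smooth near $f$, and its derivative at $f$ is the orthogonal projection $P_{\mathcal T}$. Hence, for all $h\in\mathcal V$,
$$\|\pi(h)-f-P_{\mathcal T}(h-f)\|\le C\|h-f\|^2 .$$
By (2), $\mathcal T$ is $G$-invariant, and $h\mapsto(P_{\mathcal T}h)^\perp$ is the orthogonal projection onto $\{\partial_\xi f:\xi\in\mathfrak m\}$. It has rank $d$, so (8) gives $T\,\mathbb E\|\pi(h_T)^\perp\|^2\to\sigma^2d$.

Let $\Phi$ be $\pi(h_T)$ clipped to $[-T,T]$. This algorithm satisfies Assumption 1 and is consistent. It commutes with $\Gamma$, so it is $\Gamma$-agnostic. By (1), clipping does not increase the equivariance error. Since $M\mathcal E_M=\mathcal E_1$, this completes the proof of Theorem 4.2. ∎

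The map $\pi$ is sometimes unnecessary. Let $G=\{\mathrm{id},s\}$ and $\Gamma=\mathrm O(n)$, and let $\mathcal V$ be the quadratic forms. By (8), plain SGD has the constant $\sigma^2n_+n_-$. This equals $\sigma^2d$ whenever the restrictions of $f$ to the two eigenspaces of $s$ have disjoint spectra.

## Appendix B. Proof of Lemma 4.6

We use Talagrand's minoration for Bernoulli processes [18]. Let $t_1,\dots,t_J\in\mathbb R^M$ satisfy $|t_i-t_j|\ge A$ for $i\ne j$, and let all their entries be bounded by $A'$ in absolute value. For a vector $\epsilon$ of independent fair signs,
$$\mathbb E\max_i\epsilon\cdot t_i\ge c\min\big(A\sqrt{\log J},\,A^2/A'\big).$$

Put $b=a^2/B^2\le4$, and suppose first that $Mb\ge256$. Let $J=\min(K,\lfloor e^{Mb/128}\rfloor)\ge2$. For $i\le J$, let $t_i\in[-2B,2B]^M$ list the $M$ copies of $W_i-\mathbb EW_i$.

The variables $(W_i-W_j)^2$ lie in $[0,4B^2]$ and have mean at least $a^2$. Chernoff's bound gives
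$$\mathbb P\big(|t_i-t_j|^2<Ma^2/2\big)\le e^{-Mb/32}.$$
By a union bound, with probability at least $\frac12$ all pairs are at distance at least $a\sqrt{M/2}$.

The oscillation $\max_{i,j}(w_i-w_j)$ is a seminorm that vanishes on $\mathbb EW$. Symmetrization and Talagrand's bound therefore give
$$\mathbb E\max_{i,j}(\widehat W_i-\widehat W_j)\ge\frac1{2M}\,\mathbb E\max_{i\le J}\epsilon\cdot t_i\ge c\min\Big(a\sqrt{\tfrac{\log J}M},\ \tfrac{a^2}B\Big).$$
Since $\log J\ge\min(\log K,Mb/256)$, the claim follows in this case.

By Jensen's inequality, the expected oscillation is non-increasing in $M$. If $Mb<256$, we may thus use the bound at $M_0=\lceil256/b\rceil\le260/b$, which is at least $ca^2/B$. ∎
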